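# A Metric Relaxation of the Seriation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm for seriation places $n$ items on the real line so as to minimize $\sum a_{ij}d_{ij}^2/\sum d_{ij}^2$, where $a_{ij}$ is the similarity of two items and $d_{ij}$ is their distance. We ask what happens if the items may be placed in an arbitrary metric space, and the square is replaced by a $p$th power. For Robinson similarities and $0<p\le 2$, we prove that the minimum over all semimetrics is attained on a line, with the items in their correct order. If $1<p\le2$, and the matrix is irreducible after its smallest off-diagonal entry is subtracted, then the minimizer is unique up to scale. The threshold is exact: for every $p>2$ there is a Robinson matrix for which no line is optimal. As consequences we obtain a characterization of unit interval graphs, a max-flow min-cut theorem for Robinson capacities and anti-Robinson demands, and the best constant for comparing the interchange process with Robinson rates to random transpositions.

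## 1. Introduction.

In the seriation problem we are given similarities $a_{ij}=a_{ji}$ between $n$ items, and we seek an order in which $a_{ik}\le\min(a_{ij},a_{jk})$ whenever $i<j<k$. A matrix with this property is called a Robinson matrix, or *R-matrix*. Atkins, Boman and Hendrickson [3] replaced positions in a sequence by real numbers $x_i$ and solved a problem equivalent to minimizing

$$\frac{\sum_{i<j}a_{ij}(x_i-x_j)^2}{\sum_{i<j}(x_i-x_j)^2}.$$

The minimum is $\lambda_2/n$, where $\lambda_2$ is the Fiedler value of $A$. Their key theorem says that for an R-matrix some minimizer is monotone.

This relaxation is told in advance that the answer is one-dimensional. Does it need to be told? We may replace $|x_i-x_j|$ by any distances $d_{ij}$ that satisfy the triangle inequality. For general similarities this lowers the minimum. It does so already for a star with three leaves, and for bounded-degree expanders the shortest-path metric gains a factor of order $\log^2 n$.

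Our main result is that for R-matrices nothing is gained. Any points $z_1,\dots,z_n$ of any metric space satisfy

$$\sum_{i<j}a_{ij}\,d(z_i,z_j)^2\ \ge\ \frac{\lambda_2}{n}\sum_{i<j}d(z_i,z_j)^2. \tag{1}$$

A correctly ordered line remains optimal when the square is replaced by any power $0<p\le 2$, and this can fail for every $p>2$. When $1<p\le2$ and $A$ is normalized as in [3], meaning irreducible with smallest off-diagonal entry zero, the line is the only optimum up to scale. An optimization that mentions neither an order nor a dimension thus recovers both, with the same ties as the Fiedler vector.

The best constants in inequalities like (1) are known as nonlinear spectral gaps; see Mendel and Naor [11]. The closest earlier work we know is that of Kondo and Toyoda [9]. They use the path method to obtain bounds valid in every metric space, with the correct asymptotic order for balls in regular trees and for Hamming cubes. Kahale [8] had earlier optimized the edge lengths in the path method. For a weighted path the optimality of the line is immediate for every $p$, since straightening the path preserves its edge lengths and shortens no distance. That argument is unavailable for a general R-matrix, where straightening also stretches edges. Monotonicity gives an exact relation between spectral gap and curvature (Salez [15]), but that result concerns a different extremal problem. We are not aware of an earlier treatment of the question for R-matrices or for unit interval graphs.

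Our proof turns the optimality conditions on the line into a circulation and analyzes this circulation through triples of items. It borrows two standard devices. One is the convexity estimate with edge lengths from the path method [8, 9]. The other is averaging over the apex of a cone, as in the proof that the complete simplicial complex is a coboundary expander [12]. For $p=2$ these combine with the Robinson inequalities to give an identity with nonnegative terms. For $p<2$ some terms have the wrong sign, and we control them by a minimum principle.

Notation is collected in §2. We prove the central inequality under some extra hypotheses in §3, and remove them in §4. Uniqueness is the subject of §5. In §6 we give the counterexamples for $p>2$ and a converse for graphs. Applications to flows and to the interchange process appear in §7, and open problems in §8.

## 2. Mathematical background.

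All matrices are real and symmetric of order $n\ge2$, and their diagonals play no role. We call $A$ an *R-matrix* if

$$a_{ik}\le a_{ij}\quad\text{and}\quad a_{ik}\le a_{jk}\qquad\text{for } i<j<k,$$

and *pre-R* if a symmetric permutation makes it an R-matrix. Unlike [3], we allow negative entries. An R-matrix is *normalized* if $a_{1n}=0$ and $a_{k,k+1}>0$ for all $k<n$. Equivalently, it is irreducible and its smallest off-diagonal entry is zero. A *module* is an interval of indices $J=[r,s]\ne[1,n]$ such that $a_{rk}=a_{r+1,k}=\dots=a_{sk}$ for each $k\notin J$. For an R-matrix it suffices to check $a_{rk}=a_{sk}$.

Let $e$ be the vector of ones. The *Fiedler value* $\lambda_2$ is the minimum of $\sum_{i<j}a_{ij}(x_i-x_j)^2$ over unit vectors $x$ orthogonal to $e$, and a minimizer is a *Fiedler vector*. For $A\ge0$ this is the second smallest eigenvalue of the Laplacian.

A *semimetric* is a symmetric nonnegative array $d_{ij}$ with zero diagonal that satisfies the triangle inequality. Distinct items may be at distance zero. A vector $x$ defines the *line metric* $d^x_{ij}=|x_i-x_j|$. For a fixed $p>0$ we write

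$$E_A(d)=\sum_{i<j}a_{ij}d_{ij}^{\,p},\qquad Q_A(d)=\frac{E_A(d)}{\sum_{i<j}d_{ij}^{\,p}},\qquad \mu_p(A)=\min_{d\ne0}Q_A(d).$$

The minimum is over semimetrics, and it exists by homogeneity and compactness. Adding $c\,ee^t$ to $A$ adds $c$ to $Q_A$ and does not change the minimizers. When $x^te=0$ we have $\sum_{i<j}(x_i-x_j)^2=n\,x^tx$. So for $p=2$ the minimum of $Q_A$ over nonzero line metrics is $\lambda_2/n$.

An array $F=(F_{ij})_{i<j}$ of real numbers is *balanced* if

$$\sum_{i<j}F_{ij}=\sum_{k>j}F_{jk}\qquad\text{for each fixed } j.$$

In that case $\sum_{i<j}F_{ij}(h_j-h_i)=0$ for every vector $h$, the sum now being over all pairs. An array $g=(g_{ij})_{i<j}$ is *subadditive* if

$$D_{ijk}(g):=g_{ij}+g_{jk}-g_{ik}\ge0\qquad\text{for } i<j<k.$$

Finally, we need Radon's inequality. For $p>1$, $\ell,\ell'>0$ and $y,y'\ge0$,

$$\frac{(y+y')^p}{(\ell+\ell')^{p-1}}\le\frac{y^p}{\ell^{p-1}}+\frac{y'^{\,p}}{\ell'^{\,p-1}}, \tag{2}$$

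with equality only if $y/\ell=y'/\ell'$. This is the strict convexity of $t^p$, applied at $y/\ell$ and $y'/\ell'$ with weights proportional to $\ell$ and $\ell'$.

## 3. The key theorem.

The matrix $B$ below will eventually be $A-\nu ee^t$, where $\nu$ is the best value of $Q_A$ on an ordered line. The balance hypothesis says that $x$ is a critical point of $y\mapsto E_B(d^y)$.

**Theorem 3.1.** *Let $1<p\le2$, let $B$ be an R-matrix, and let $x$ be nondecreasing. Put $\ell_{ij}=x_j-x_i$, and suppose that $F_{ij}=b_{ij}\ell_{ij}^{\,p-1}$ is balanced. If $d$ is a semimetric with $d_{ij}=0$ whenever $x_i=x_j$, then $E_B(d)\ge0$.*

*Suppose moreover that $E_B(d)=0$, that $x_i<x_j<x_k$, and that the ratios $d_{ij}/\ell_{ij}$, $d_{jk}/\ell_{jk}$, $d_{ik}/\ell_{ik}$ are not all equal. Then $b_{jk}\le0$ if $p<2$, and $b_{ij}=b_{jk}=b_{ik}$ if $p=2$.*

The main work is in the following lemma.

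**Lemma 3.2.** *Let $F$ be balanced. Suppose there are integers $0\le m_k<k$, for $1\le k\le n$, such that all the numbers*

$$\tau_{ijk}=\begin{cases}F_{jk}-F_{ik}&\text{if } j\le m_k,\\ F_{ij}+F_{jk}-F_{ik}&\text{if } j>m_k\end{cases}\qquad(i<j<k)$$

*are nonnegative. Then every subadditive $g$ satisfies*

$$\sum_{i<j}F_{ij}g_{ij}\ \ge\ \frac1n\sum_{i<j<k}\tau_{ijk}D_{ijk}(g)\ \ge\ 0. \tag{3}$$

*Proof.* Write $T(g)=\sum_{i<j}F_{ij}g_{ij}$, and extend $g$ by $g_{ii}=0$ and $g_{ji}=-g_{ij}$. Fix an index $v$. The balance condition, applied with $h_i=g_{vi}$, gives

$$T(g)=\sum_{i<j}F_{ij}\,(g_{vi}+g_{ij}+g_{jv}). \tag{4}$$

The expression in parentheses is $D_{vij}$ if $v<i$, is $-D_{ivj}$ if $i<v<j$, and is $D_{ijv}$ if $v>j$. It vanishes if $v\in\{i,j\}$. Summing over $v$, we get

$$\begin{aligned}nT(g)&=\sum_{i<j<k}(F_{ij}+F_{jk}-F_{ik})D_{ijk}(g)\\&=\sum_{i<j<k}\tau_{ijk}D_{ijk}(g)+\sum_{k=2}^n\ \sum_{i<j\le m_k}F_{ij}D_{ijk}(g).\end{aligned} \tag{5}$$

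The last sum may have negative terms. We show that for each $k$ the inner sum is itself a value of $T$.

For a nondecreasing map $\pi$ from $\{1,\dots,n\}$ to itself, define $g^\pi_{ij}=g_{\pi(i)\pi(j)}$. This array is subadditive. Indeed, $D_{ijk}(g^\pi)$ equals $D_{\pi(i)\pi(j)\pi(k)}(g)$ when the three images are distinct, and is zero otherwise. Now let

$$\pi_k(i)=\begin{cases}i&\text{if } i\le m_k,\\ k&\text{if } i>m_k,\end{cases}$$

and apply (4) to $g^{\pi_k}$ with $v=n$. Since $\pi_k(n)=k$, the terms with $j>m_k$ vanish, and

$$T(g^{\pi_k})=\sum_{i<j\le m_k}F_{ij}D_{ijk}(g).$$

Thus (5) becomes

$$nT(g)=\sum_{i<j<k}\tau_{ijk}D_{ijk}(g)+\sum_{k=2}^nT(g^{\pi_k}). \tag{6}$$

Consider the finite family of all arrays $g^\pi$ with $\pi$ nondecreasing. It is closed under $g'\mapsto (g')^{\pi_k}$, because a composition of nondecreasing maps is nondecreasing. Let $t$ be the least value of $T$ on this family. Applying (6) to a member that attains $t$ gives $nt\ge(n-1)t$, so $t\ge0$. Hence the last sum in (6) is nonnegative for $g$ itself, which proves (3). □

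*Proof of Theorem 3.1.* Define $g_{ij}=d_{ij}^{\,p}/\ell_{ij}^{\,p-1}$ if $\ell_{ij}>0$, and $g_{ij}=0$ otherwise. By the hypothesis on $d$,

$$\sum_{i<j}F_{ij}g_{ij}=E_B(d).$$

We check that $g$ is subadditive. Let $i<j<k$. If $x_i=x_j$, then $d_{ij}=0$, $d_{ik}=d_{jk}$ and $\ell_{ik}=\ell_{jk}$, so $D_{ijk}(g)=0$. The case $x_j=x_k$ is the same. If $x_i<x_j<x_k$, the triangle inequality and (2) give $D_{ijk}(g)\ge0$. Equality then requires $d_{ik}=d_{ij}+d_{jk}$ and $d_{ij}/\ell_{ij}=d_{jk}/\ell_{jk}$, so it forces all three ratios to be equal.

It remains to choose the $m_k$. If $p=2$, take all $m_k=0$. Since $\ell_{ik}=\ell_{ij}+\ell_{jk}$,

$$\tau_{ijk}=(b_{ij}-b_{ik})\ell_{ij}+(b_{jk}-b_{ik})\ell_{jk}\ge0. \tag{7}$$

When $x_i<x_j<x_k$, this vanishes only if $b_{ij}=b_{jk}=b_{ik}$.

If $p<2$, let $m_k$ be the number of indices $j<k$ with $b_{jk}\le0$. By the R-matrix property these indices are $1,\dots,m_k$. Put $\varphi_{ij}=\ell_{ij}^{\,p-1}$. Then

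$$\max(\varphi_{ij},\varphi_{jk})\le\varphi_{ik}\le\varphi_{ij}+\varphi_{jk},$$

and the second inequality is strict when $x_i<x_j<x_k$. There are three cases.

1. If $b_{jk}\le0$, then $j\le m_k$ and $b_{ik}\le b_{jk}\le0$. So $F_{ik}\le F_{jk}$ and $\tau_{ijk}\ge0$.
2. If $b_{jk}>0\ge b_{ik}$, then $F_{ij}\ge b_{ik}\varphi_{ij}\ge F_{ik}$. So $\tau_{ijk}\ge F_{jk}\ge0$.
3. If $b_{ik}>0$, then $b_{jk}>0$ and $\tau_{ijk}\ge b_{ik}(\varphi_{ij}+\varphi_{jk}-\varphi_{ik})\ge0$.

In the last two cases $\tau_{ijk}>0$ whenever $x_i<x_j<x_k$.

Lemma 3.2 now gives $E_B(d)\ge0$. If $E_B(d)=0$, then (3) forces $\tau_{ijk}=0$ whenever $D_{ijk}(g)>0$, and the second assertion follows. □

For $p=2$ the argument gives an explicit certificate. Suppose $x$ is a strictly increasing Fiedler vector of the R-matrix $A$. The eigenvector equation is the balance condition for $B=A-(\lambda_2/n)ee^t$, so (5) and (7) yield

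$$\sum_{i<j}(na_{ij}-\lambda_2)d_{ij}^2=\sum_{i<j<k}\Big[(a_{ij}-a_{ik})\ell_{ij}+(a_{jk}-a_{ik})\ell_{jk}\Big]\left[\frac{d_{ij}^2}{\ell_{ij}}+\frac{d_{jk}^2}{\ell_{jk}}-\frac{d_{ik}^2}{\ell_{ik}}\right].$$

The first factor of each term is nonnegative because $A$ is an R-matrix, and the second because $d$ is a semimetric.

## 4. Removing the restrictions.

Theorem 3.1 needs a monotone critical point, and it applies only to semimetrics that respect the ties of that point. The next two lemmas deal with these requirements. Part 2 of the first is the analogue for general $p$ of [3, Lemma 4.3].

**Lemma 4.1.** *Let $p>1$ and let $A$ be a normalized R-matrix. Let $x$ minimize $Q_A(d^x)$ over nondecreasing nonconstant vectors, let $\nu$ be the minimum, and put $B=A-\nu ee^t$. Then*

1. *$F_{ij}=b_{ij}(x_j-x_i)^{p-1}$ is balanced;*
2. *every maximal interval on which $x$ is constant is a module;*
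3. *$b_{k,k+1}>0$ for all $k<n$.*

*Proof.* A minimizer exists, since we may require $x_1=0$ and $x_n=1$. The function $y\mapsto E_B(d^y)$ is continuously differentiable, is nonnegative on nondecreasing vectors, and vanishes at $x$. Its $i$th partial derivative at $x$ is $p\gamma_i$, where

$$\gamma_i=\sum_{k<i}F_{ki}-\sum_{k>i}F_{ik}.$$

Let $[r,s]$ be a maximal interval on which $x$ is constant, possibly with $r=s$. A small decrease of $x_r$, or a small increase of $x_s$, keeps the vector nondecreasing. Therefore $\gamma_r\le0\le\gamma_s$. On the other hand, for $r\le i<s$,

$$\gamma_i-\gamma_{i+1}=\sum_{k<r}(b_{ki}-b_{k,i+1})(x_r-x_k)^{p-1}+\sum_{k>s}(b_{i+1,k}-b_{ik})(x_k-x_s)^{p-1},$$

and every term on the right is nonnegative. It follows that $\gamma_r=\dots=\gamma_s=0$ and that all these terms vanish. This proves parts 1 and 2.

Since $A$ is normalized, $\nu>0$, and so $F_{1n}=-\nu(x_n-x_1)^{p-1}<0$. For each $k<n$,

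$$\sum_{i\le k<j}F_{ij}=-(\gamma_1+\dots+\gamma_k)=0.$$

Hence $b_{ij}>0$ for some $i\le k<j$, and $b_{k,k+1}\ge b_{ij}>0$. □

**Lemma 4.2.** *Let $p>0$, let $B$ be an R-matrix with all $b_{k,k+1}>0$, and let $J$ be a module. Given a semimetric $d$ and $v\in J$, let $d^{J\to v}$ be the semimetric obtained by moving every item of $J$ to the position of $v$. Then*

$$E_B(d)\ge\frac1{|J|}\sum_{v\in J}E_B(d^{J\to v}),$$

*with equality only if $d$ vanishes on $J\times J$.*

*Proof.* Pairs outside $J$ contribute equally to the two sides. So, in total, do the pairs with exactly one member in $J$, because $J$ is a module. The difference between the two sides is therefore $\sum b_{ij}d_{ij}^{\,p}$, taken over $i<j$ in $J$.

Write $J=[r,s]$. If $s<n$, each of these coefficients satisfies $b_{ij}\ge b_{i,s+1}=b_{s,s+1}>0$. Otherwise $r>1$, and $b_{ij}\ge b_{r-1,j}=b_{r-1,r}>0$. □

We can now prove the main result.

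**Theorem 4.3.** *Let $A$ be an R-matrix and let $0<p\le2$. Then $\mu_p(A)=Q_A(d^x)$ for some nondecreasing nonconstant vector $x$. Moreover,*

$$\mu_2(A)=\frac{\lambda_2}{n},\qquad\text{and}\qquad\mu_p(A)=\min_{1\le k<n}\frac{\sum_{i\le k<j}a_{ij}}{k(n-k)}\quad\text{for } 0<p\le1.$$

*Proof.* Subtracting a constant, we may assume $a_{1n}=0$, so that all off-diagonal entries are nonnegative. Let $\delta^k$ be the line metric of the vector consisting of $k$ zeros followed by $n-k$ ones. If $a_{k,k+1}=0$ for some $k$, then $Q_A(\delta^k)=0$ and all the assertions are immediate. We may therefore assume that $A$ is normalized.

First let $1<p\le2$, and take $x$, $\nu$ and $B$ from Lemma 4.1. Let $d$ be any semimetric. Apply Lemma 4.2 in turn to each maximal interval on which $x$ is constant, each time choosing $v$ so that $E_B$ does not increase. The result is a semimetric $d'$ that vanishes on all pairs tied in $x$. By Theorem 3.1,

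$$E_B(d)\ge E_B(d')\ge0.$$

Thus $Q_A(d)\ge\nu$ for every $d\neq0$, and $\mu_p(A)=\nu$. For $p=2$ we also have $\mu_2(A)\le\lambda_2/n\le\nu$, so all three are equal.

Next let $p$ decrease to $1$, normalizing the optimal vectors by $x_1=0$ and $x_n=1$. A subsequence converges to a nondecreasing nonconstant vector $x$. By continuity, $d^x$ is optimal for $p=1$. Since $d^x=\sum_k(x_{k+1}-x_k)\delta^k$, the value $Q_A(d^x)$ is a weighted average of the values $Q_A(\delta^k)$. So some $\delta^k$ is optimal.

Finally, if $p<1$, then the entrywise power $d^{\,p}$ of a semimetric is a semimetric. Hence $\mu_p(A)\ge\mu_1(A)$. Equality holds because $Q_A(\delta^k)$ does not depend on $p$. □

## 5. Seriation by the metric relaxation.

To recover an order from the relaxation we need to know that it has no other solutions. The next theorem extends the simplicity of the Fiedler value [3, Theorem 4.6] from vectors to semimetrics.

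**Theorem 5.1.** *Let $A$ be a normalized R-matrix and let $1<p\le2$. There is a nondecreasing vector $x$ such that the minimizers of $Q_A$ are exactly the positive multiples of $d^x$. For $i\neq j$, we have $x_i=x_j$ if and only if $i$ and $j$ lie in a common module.*

*Proof.* Take $x$ and $B$ from Lemma 4.1, and put $\ell_{ij}=x_j-x_i$. We have shown that $E_B\ge0$ on all semimetrics. Let $d$ be a minimizer, so that $E_B(d)=0$. By Lemma 4.2, $d$ vanishes on every module. This applies in particular to $d^x$, and together with Lemma 4.1 it proves the statement about ties. It also shows that $d$ satisfies the hypotheses of Theorem 3.1.

Let $\rho>0$ be the largest ratio $d_{ij}/\ell_{ij}$ over pairs with $\ell_{ij}>0$. Among the pairs $i<j$ attaining it, choose one with $j-i$ as large as possible. We claim that this pair is $(1,n)$.

Consider any $k>j$. If $x_k=x_j$, the pair $(i,k)$ would also have ratio $\rho$. So $x_i<x_j<x_k$, and $d_{ik}/\ell_{ik}\ne\rho$ by our choice. The second part of Theorem 3.1 therefore applies. If $p=2$, it gives $b_{ik}=b_{jk}$. If $p<2$, it gives $b_{jk}\le0$, which is false for $k=j+1$, so in this case $j=n$. In either case $b_{ik}=b_{jk}$ for all $k>j$.

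Reversing the order of the items and the sign of $x$ shows likewise that $b_{ki}=b_{kj}$ for all $k<i$. If $[i,j]\ne[1,n]$, then $[i,j]$ is a module, and so $x_i=x_j$. This contradiction proves the claim.

Now $d_{rs}\le\rho\ell_{rs}$ for all $r\le s$, and hence

$$\rho\ell_{1n}=d_{1n}\le d_{1r}+d_{rs}+d_{sn}\le\rho(\ell_{1r}+\ell_{rs}+\ell_{sn})=\rho\ell_{1n}.$$

Equality holds throughout, so $d=\rho\,d^x$. □

The relaxation does not depend on how the items are labeled. Given a symmetric permutation of a normalized R-matrix and any $1<p\le2$, its solution is therefore a line metric, and every Robinson ordering lists the items monotonically along that line. The ties do not depend on $p$. They are those of the Fiedler vector, and can be resolved by the recursion in [3].

## 6. The limits of the theorem.

### 6.1. Exponents greater than two.

The proof of Theorem 3.1 used the subadditivity of $t^{p-1}$, which fails for $p>2$. The conclusion of Theorem 4.3 fails with it. In the example below, the middle item does better by leaving the line.

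**Theorem 6.1.** *For every $p>2$ there is a nonnegative R-matrix $A$ such that $Q_A(d^x)>\mu_p(A)$ for every nonconstant vector $x$, monotone or not.*

*Proof.* For $w>1$ put

$$\alpha=\Big(\frac{w+1}{w-1}\Big)^{p-1},\qquad\beta=2^{2-p}(w+1)^{p-1}.$$

As $w\to\infty$ we have $\beta/w^{p-1}\to2^{2-p}\in(0,1)$. So we can fix $w$ with

$$2w^{p-2}<\beta<w^{p-1}. \tag{8}$$

We first construct a five-point inequality that holds on the line but not in all metric spaces. We then realize it by an R-matrix.

**Stage 1.** For semimetrics on five points, and a constant $c$ to be chosen, define

$$\begin{aligned}\Phi_0(d)&=\alpha(d_{12}^{\,p}+d_{45}^{\,p})+\beta d_{24}^{\,p}-d_{14}^{\,p}-d_{25}^{\,p},\\ \Phi_1(d)&=\beta(d_{23}^{\,p}+d_{34}^{\,p})-d_{13}^{\,p}-d_{35}^{\,p}-d_{15}^{\,p}+c\,d_{12}^{\,p}.\end{aligned}$$

By the triangle inequality and (2), with lengths $w-1$ and $2$,

$$d_{14}^{\,p}\le\alpha d_{12}^{\,p}+\tfrac\beta2d_{24}^{\,p},\qquad d_{25}^{\,p}\le\alpha d_{45}^{\,p}+\tfrac\beta2d_{24}^{\,p}.$$

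So $\Phi_0\ge0$. By the equality conditions, $\Phi_0(d^y)=0$ exactly when $(y_1,y_2,y_4,y_5)$ is a translate of $\theta(-w,-1,1,w)$ for some real $\theta$.

At $y=(-w,-1,t,1,w)$, the terms of $\Phi_1$ involving the third point sum to

$$f(t)=\beta\big(|1+t|^p+|1-t|^p\big)-|w+t|^p-|w-t|^p.$$

This function is even. It is also convex, since by (8)

$$\frac{f''(t)}{p(p-1)}\ge\beta(1+|t|)^{p-2}-2(w+|t|)^{p-2}\ge(\beta-2w^{p-2})(1+|t|)^{p-2}>0.$$

Hence $f(t)\ge f(0)$ for all $t$.

Let $d^*$ be the metric obtained from the line metric of $(-w,-1,0,1,w)$ by adding $\varepsilon>0$ to each distance from the third point. Then $\Phi_0(d^*)=0$, and the terms of $\Phi_1(d^*)$ involving the third point sum to

$$f^*=2\beta(1+\varepsilon)^p-2(w+\varepsilon)^p.$$

At $\varepsilon=0$ this equals $f(0)$ and has derivative $2p(\beta-w^{p-1})<0$. Fix $\varepsilon$ with $f^*<f(0)$, and then choose $c$ so that

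$$f^*<(2w)^p-c(w-1)^p<f(0).$$

With this choice $\Phi_1(d^*)<0$. In contrast, $\Phi_1(d^y)>0$ for every nonconstant $y$ with $\Phi_0(d^y)=0$. For $\theta\ne0$ this follows from $f(t)\ge f(0)$ and homogeneity. For $\theta=0$ we have $\Phi_1(d^y)=2(\beta-1)|y_3-y_1|^p$, and $\beta>2$ by (8).

The set of unit vectors $y\perp e$ with $\Phi_1(d^y)\le0$ is compact, and $\Phi_0(d^y)$ is positive on it. Consequently, for all large integers $N$, the function $N\Phi_0+\Phi_1$ is nonnegative on all line metrics and negative at $d^*$. Fix such an $N$ with $N\ge\max(|c|,\beta)$.

**Stage 2.** Divide $2N+3$ items into five consecutive groups, of sizes $1,N,1,N,1$. Let $B$ be constant on the corresponding blocks, with values

$$\begin{bmatrix}
*&\alpha+c/N&-1&-1&-1\\
\alpha+c/N&\alpha+1&\beta/N&\beta/N&-1\\
-1&\beta/N&*&\beta/N&-1\\
-1&\beta/N&\beta/N&\alpha+1&\alpha\\
-1&-1&-1&\alpha&*
\end{bmatrix}.$$

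The entries do not increase away from the diagonal, so $B$ is an R-matrix. All $b_{k,k+1}$ are positive, because $\alpha>1$. The second and fourth groups are modules.

If a semimetric vanishes on these two groups, then $E_B$ equals $N\Phi_0+\Phi_1$ evaluated on the five groups. Collapsing a module takes line metrics to line metrics. So by Lemma 4.2, $E_B$ is nonnegative on every line metric, while it is negative on the semimetric induced by $d^*$. For the nonnegative R-matrix $A=B+ee^t$ we conclude that $\mu_p(A)<1\le Q_A(d^x)$ for all nonconstant $x$. □

### 6.2. A converse for graphs.

For $(0,1)$-matrices, the hereditary validity of (1) characterizes well-posed seriation. We use the following results of Roberts [14] and Wegner [17]. A graph has a pre-R adjacency matrix if and only if it is a unit interval graph. This holds if and only if it has no induced claw, net, tent, or cycle of length at least four.

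Here the claw is $K_{1,3}$. The net is a triangle with a pendant vertex at each corner. The tent is a triangle together with, for each side, a new vertex joined to both ends of that side.

**Theorem 6.2.** *A graph is a unit interval graph if and only if every induced subgraph on $m\ge2$ vertices has an adjacency matrix with $\mu_2=\lambda_2/m$.*

*Proof.* Principal submatrices of pre-R matrices are pre-R, so necessity follows from Theorem 4.3. For sufficiency we show that in each forbidden graph the shortest-path metric has $Q_A<\lambda_2/m$.

For the cycle on $m\ge4$ vertices, consider the regular $m$-gon with unit sides. Its two centered coordinate vectors are multiples of Fiedler vectors, so its Euclidean metric has $Q_A=\lambda_2/m$. The shortest-path metric has the same edge lengths and strictly larger distances between nonadjacent vertices, so its quotient is smaller.

The remaining cases are direct calculations.

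| Graph | Distinct nonzero Laplacian eigenvalues | $\lambda_2/m$ | $Q_A$ of the shortest-path metric |
|---|---|---|---|
| claw | $1,\ 4$ | $1/4$ | $3/15$ |
| net | $2,\ (5\pm\sqrt{13})/2$ | $>0.116$ | $6/57<0.106$ |
| tent | $4,\ (7\pm\sqrt{13})/2$ | $>0.282$ | $9/33<0.273$ |

In each row the last entry is smaller than $\lambda_2/m$. □

## 7. Related problems.

Theorem 4.3 applies to any semimetric, whatever its origin. We give one application with $p=1$ and one with $p=2$.

### 7.1. Multicommodity flows.

Regard $a_{ij}\ge0$ as the capacity of the undirected edge $ij$, and let $w_{ij}\ge0$ be a demand between $i$ and $j$. By the theorem of Iri [7] and of Onaga and Kakusho [13], the demands can be routed simultaneously by fractional flows if and only if $\sum_{i<j}(a_{ij}-w_{ij})d_{ij}\ge0$ for every semimetric $d$.

In general, checking only cuts loses a factor of order $\log n$, even for equal demands [10]. Bonsma, Broersma, Patel and Pyatkin [4] showed that a sparsest cut of a unit interval graph can be found in linear time. The following result shows that for all Robinson capacities, the sparsest cut is matched exactly by a flow with equal demands. It also allows demands that grow away from the diagonal.

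**Theorem 7.1.** *Let $A,W\ge0$, and suppose that $A$ and $-W$ are R-matrices. The demands $W$ can be routed fractionally within the capacities $A$ if and only if*

$$\sum_{i\le k<j}w_{ij}\le\sum_{i\le k<j}a_{ij}\qquad\text{for } k=1,\dots,n-1.$$

*Proof.* Necessity is clear. Conversely, $A-W$ is an R-matrix, so these inequalities and Theorem 4.3 give $\mu_1(A-W)\ge0$. This is the criterion quoted above. □

### 7.2. The interchange process.

Place $n$ distinct cards on the items, and exchange the cards at $i$ and $j$ at rate $a_{ij}\ge0$. The generator of this process is $-H_A$, which acts on real functions on the symmetric group by

$$H_A=\sum_{i<j}a_{ij}\Delta_{ij},\qquad(\Delta_{ij}f)(\sigma)=f(\sigma)-f(\sigma\circ(i\,j)).$$

Let $H_K=\sum_{i<j}\Delta_{ij}$ be the operator for the complete graph. Caputo, Liggett and Richthammer [5] proved that the spectral gap of $H_A$ is $\lambda_2$. Hermon and Salez [6, Conjecture 2] conjectured for all connected graphs that $H_A\succeq c(\lambda_2/n)H_K$ with a universal $c>0$. General comparison bounds have been given by Alon and Kozma [2] and by Alon [1]. For Robinson rates we obtain the exact constant.

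**Theorem 7.2.** *If $A$ is a nonnegative pre-R matrix, then*

$$H_A\succeq\frac{\lambda_2}{n}H_K,$$

*and $\lambda_2/n$ cannot be replaced by a larger number.*

*Proof.* Fix $f$ and put $d_{ij}=\langle f,\Delta_{ij}f\rangle^{1/2}$. We claim that $d$ is a semimetric. This is equivalent to the three-vertex case of the octopus inequality of [5], and we include a direct proof.

Given distinct $i,j,k$, split the function space orthogonally into irreducible representations of the group permuting these three indices. The squared distances among $i,j,k$ add over the components of $f$. By Minkowski's inequality it suffices to treat a single component. In the trivial and sign representations the three distances are equal. In the two-dimensional representation, realized on vectors $(y_i,y_j,y_k)$ with sum zero, they are the distances between $y_i$, $y_j$ and $y_k$ on the line. This proves the claim.

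Theorem 4.3 now gives $\langle f,H_Af\rangle\ge(\lambda_2/n)\langle f,H_Kf\rangle$. Equality holds for $f(\sigma)=x_{\sigma^{-1}(1)}$ with $x$ a Fiedler vector, since $d$ is then a positive multiple of $d^x$. □

Let $\chi_A(t)$ be the $L^2$ distance between the constant $1$ and the density of the process at time $t$, both taken with respect to the uniform measure.

**Corollary 7.3.** *Let $A$ be a nonnegative irreducible pre-R matrix with $n\ge10$, and let $c\ge2$. Then $\chi_A(t)\le \exp(2-c)$ for all $t\ge(\log n+c)/\lambda_2$.*

*Proof.* We have $\chi_A(t)^2=\operatorname{tr}\exp(-2tH_A)-1$; see [16, (2.1)]. Theorem 7.2 and the minimax principle therefore give $\chi_A(t)\le\chi_K(t\lambda_2/n)$. After rescaling time, [16, Proposition 4.6] states that $\chi_K(s)\le \exp(2-c)$ for $n\ge10$, $c\ge2$ and $s\ge(\log n+c)/n$. □

The leading term $(\log n)/\lambda_2$ cannot be reduced for this class, since it is attained by the complete graph [16].

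## 8. Open problems and future work.

Theorem 6.1 shows that the line can lose when $p>2$, but it does not say by how much. For a fixed $p>2$ and nonnegative R-matrices, is the best line within a factor of $\mu_p(A)$ that is independent of $n$?

We have treated only consistent data. For inconsistent nonnegative data, the ratio $\lambda_2/(n\mu_2(A))$ is at least one, and it can be defined without choosing an order. By Theorem 6.2, this ratio detects every failure of the Robinson property in a graph when it is applied to connected induced subgraphs. It would be interesting to relate its size to the number of errors in the data, and to learn whether the optimal semimetric helps to locate them.
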